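# The Sample Complexity of Finding a Good Item When Comparisons Cannot Be Repeated

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding one of the best $m$ of $n$ ordered items using a judge that orders each pair correctly with probability $\frac12+\Delta$ and always gives the same answer on the same pair. We develop a single algorithm, given neither $m$, a confidence level, nor a budget, whose recommendation after $T$ comparisons lies outside the top $m$ with probability at most
$$2\exp\big(-c\min\{\Delta^2m,\ \Delta^4Tm/n\}\big),$$
for all $m$ and $T$ simultaneously. We prove a lower bound with a matching exponent for fixed $\Delta$. It also matches in $\Delta$ when $m\le\Delta^2n$ and the failure probability $\delta$ is below $\Delta$. In this range the sample complexity is $\Theta(\frac{n}{m\Delta^4}\log\frac1\delta)$ once $m$ exceeds a constant multiple of $\Delta^{-2}\log\frac1\delta$. A judge that errs afresh on every query requires only $\Delta^{-2}$ in place of $\Delta^{-4}$.

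## 1 Introduction

Many learning systems choose among candidates by asking a judge to compare them two at a time. The usual remedy for an unreliable judge is to repeat the question and take a majority. Often this remedy is unavailable because the judge repeats its mistakes. This paper asks what such *persistent* errors cost, and we begin with an example.

Suppose the judge is right with probability $\frac12+\Delta$ and we must decide which of two items is better. If the errors are fresh, about $\Delta^{-2}$ repetitions settle the matter. If they are persistent, further evidence has to come from other items, which we call *witnesses*. A witness separates the two items only if it lies between them, and we need about $\Delta^{-2}$ such witnesses. When both items are near the top of a large population, the useful witnesses are near the top too. To find one good item, we must therefore find many.

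### 1.1 Persistent comparisons

There are $n$ items with an unknown strict order, and $\operatorname{rank}(x)$ is one plus the number of items better than $x$. Each pair has an answer $Y_{xy}=-Y_{yx}\in\{-1,1\}$, where $1$ means that the judge prefers $x$. Given the order, the answers for different pairs are independent, and each is correct with the same probability $\frac12+\gamma$. We call $\gamma$ the *advantage*. A comparison reveals one answer, and comparisons may be chosen adaptively. This is the model of Braverman and Mossel [2]. Our algorithm is given only a lower bound $\Delta\le\gamma$.

An algorithm holds a recommendation $\widehat x_t$ after $t$ comparisons, and keeps its last recommendation if it halts. We measure performance by a version of the unverifiable sample complexity of Katz-Samuels and Jamieson [8].

**Definition 1.** Let $\tau_m$ be the smallest $T$ such that $\operatorname{rank}(\widehat x_t)\le m$ for all $t\ge T$, with $\tau_m=\infty$ if there is no such $T$.

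The algorithm is not told $m$, and we want every $\tau_m$ to be small at once.

**Intuition for the fourth power.** About $n/m$ items must be screened to find one in the top $m$, and screening an item takes about $\Delta^{-2}$ comparisons. Collecting $\Delta^{-2}$ witnesses should then cost $\frac nm\Delta^{-4}$. A lower bound must rule out doing better with a large number of lightly screened witnesses. An upper bound must deal with the fact that screening the witnesses itself requires witnesses.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 1.2 Motivating examples

**Best-of-$N$ selection.** A generative model produces candidates, and a deterministic preference model compares them. If its errors are modeled as independent across pairs, our algorithm uses $T$ comparisons to return a candidate whose expected quantile, measured from the top, is $O(1/(\Delta^4T))$. A perfect judge achieves this with order $\Delta^4T$ candidates.

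**Tournaments without rematches.** Suppose any two of $n$ players meet at most once. For fixed $\Delta$, our algorithm schedules $O(n)$ games and names a player of rank $O(\log\frac1\delta)$ with probability $1-\delta$, for all $\delta\le\frac12$ at once. Playing all $\binom n2$ games improves this by at most a constant factor.

### 1.3 Related work

**Persistent errors.** For fixed $\Delta$, Braverman and Mossel [2] use $O(n\log n)$ comparisons to place every item within $O(\log n)$ of its true position with high probability. Geissmann et al. [5] achieve this in $O(n\log n)$ time when the error probability is small enough. Klein et al. [9] find the best item in linear time, with a failure probability that vanishes as the judge's error probability tends to zero. Addanki et al. [1] find an item of rank $O(\log^2\frac n\delta)$ with $O(n\log^2\frac n\delta)$ comparisons. To our knowledge, the optimal tradeoff between budget, rank and confidence was unknown even for fixed $\Delta$.

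**Fresh errors.** Feige et al. [4] determined the complexity of exact selection. For known $m$ and fixed $\Delta$, Leucci and Liu [12] showed that finding one of the top $m$ items takes $\Theta(\frac nm\log\frac1\delta)$ comparisons in expectation. Under a hard budget, their upper bound has an additional term of order $\log\frac1\delta\log\log\frac1\delta$. Huang et al. [7] treat other target ranks. All of these algorithms repeat comparisons.

**Numerical rewards.** Katz-Samuels and Jamieson [8] adapt to an unknown number of good arms, at a logarithmic cost, by using random subsets of geometrically growing size. Our outer loop also uses such subsets. Gong and Sellke [6] show that the best fixed-budget failure probability for approaching a reward quantile is $\exp(-\Theta(T/\log^2T))$. In our model the exponent is linear in $T$.

## 2 Lower bounds

As in [13], we average over a uniformly random ordering of the items.

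**Theorem 1.** *Let $\gamma=\Delta\le\frac14$, $1\le m\le n/32$ and $T\ge1$. Define*
$$\mathcal H_{\rm low}:=\min\Big\{\Delta^2m,\ \Delta^2T\,\frac mn\Big(\frac mn+\Delta^2\Big)\Big\}.$$
*If the order is uniformly random, the output $\widehat x$ of any algorithm making at most $T$ comparisons satisfies*
$$\mathbb P(\operatorname{rank}(\widehat x)>m)\ \ge\ c\exp\Big(-C\mathcal H_{\rm low}-C\sqrt{\mathcal H_{\rm low}\log(1/\Delta)}\Big).$$

**Remark 1.** The first term in the minimum applies even when all pairs are compared. The second is the sum of $\Delta^2T(m/n)^2$, the information available from lightly screened witnesses, and $\Delta^4Tm/n$, the information available from thoroughly screened ones.

The proof is in Appendix A.

## 3 Algorithm

Let $d=\lceil 3\cdot10^5/\Delta^2\rceil$ and $N_h=d\,9^h$. The absolute constants $h_0\ge10$ and $K$ are fixed in Appendix B. To *score $x$ against a set $W$ with $k$ witnesses*, we choose $k$ distinct members $y$ of $W$ uniformly at random and average $Y_{xy}$. Ties are broken arbitrarily.

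Algorithm 1 builds a shortlist at every scale and picks a champion from each. Short lists give better champions, while long lists give more reliable ones. As in Lepski's method [11], a champion is retained unless a more reliable scale contradicts it.

> **Algorithm 1.** Recommend any item. For $J=h_0,h_0+1,\dots$, as long as $2N_J\le n$, run the following epoch.
>
> 1. Draw $2N_J$ distinct items in uniformly random order, and split them into halves $X$ and $X'$.
> 2. Compute $(L_h)=\mathrm{Shortlists}(X)$ and $(L'_h)=\mathrm{Shortlists}(X')$.
> 3. For $h_0\le h\le J$, let $v_h=\mathrm{Champion}(L_h,h)$. If this call would exceed $KdN_h$ comparisons, stop it and take any $v_h\in L_h$.
> 4. Set $v=v_{h_0}$. For $h=h_0+1,\dots,J$, replace $v$ by $v_h$ if $\sum_{y\in L'_h}Y_{vy}<0$.
> 5. Recommend $v$.

The shortlists come from an elimination scheme in the spirit of [3, 4], arranged on a tree so that it never needs a pair twice.

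> **Shortlists$(X)$**, where $|X|=N_J$.
>
> Split $X$ recursively into thirds, so that there are $3^h$ *blocks* at depth $h$. The list of a block at depth $J$ is the whole block.
>
> For $h=J-1,\dots,h_0$, process each block at depth $h$ as follows. Let $A_0,A_1,A_2$ be the lists of its children. Score every item of $A_j$ against $A_{j+1\bmod 3}$ with $d(1+\min\{h,J-h\})$ witnesses. The block's list consists of the highest-scoring ninth of each $A_j$.
>
> For $h_0\le h\le J$, return the union $L_h$ of the lists at depth $h$.

A list at depth $h$ has $d\,3^h$ items, so $|L_h|=N_h$.

Each call in line 3 keeps its own record of *spent* pairs, which it shares with its recursive calls. Initially, the spent pairs are those inside a common block of depth $h$. Every pair that the call compares becomes spent. An item of $P$ is *light* if it belongs to at most $|P|/100$ spent pairs inside $P$. Its *partners* are the other items of $P$ with which it forms an unspent pair.

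> **Champion$(P,h)$**, where $|P|=N_h$.
>
> If $h<h_0$, return a uniformly random item of $P$. Otherwise make up to $R=2\cdot9^3$ attempts:
>
> 1. Visit the items of $P$ in turn. If an item is light, score it against its partners with $d$ witnesses.
> 2. Let $Q$ be the $N_h/3$ highest-scoring items among those that are still light.
> 3. Repeatedly delete an item of $Q$ lying in the most spent pairs among the remaining items, until a set $P'$ of size $N_{h-3}$ is left.
> 4. Let $v=\mathrm{Champion}(P',h-3)$.
> 5. Compare $v$ with all its partners in $P$. If it wins at least half, accept and return $v$.
>
> If every attempt is rejected, return the last $v$.

Proposing and then verifying a candidate is also the strategy of [7]. Here the recursion makes the probability of a rejection exponentially small in the size of $P$, which is what permits a hard budget.

## 4 Upper Bounds

**Theorem 2.** *Let $\gamma\ge\Delta$. Algorithm 1 halts after at most $Cn/\Delta^2$ comparisons. For every order and all $m,T\ge1$,*
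$$\mathbb P(\tau_m>T)\le2\exp(-c\mathcal H),\qquad \mathcal H:=\min\{\Delta^2m,\ \Delta^4Tm/n\}.$$

Summing over $m$ shows that the expected rank after $T$ comparisons is $O(\Delta^{-2}+n/(\Delta^4T))$.

**Corollary 3.** *Let $\gamma=\Delta\le\frac14$, $m\le\min\{\Delta^2,\frac1{32}\}\,n$ and $\delta\le\min\{\Delta,c\}$. If $m\ge C\Delta^{-2}\log\frac1\delta$, the smallest budget with which one of the top $m$ items can be found with probability $1-\delta$ is*
$$\Theta\Big(\frac{n}{m\Delta^4}\log\frac1\delta\Big).$$
*If $m\le c\Delta^{-2}\log\frac1\delta$, no budget suffices.*

*Proof.* Theorem 2 gives the upper bound. Since $\log\frac1\Delta\le\log\frac1\delta$ and $\delta\le c$, Theorem 1 forces $\mathcal H_{\rm low}\ge c\log\frac1\delta$. Both lower bounds follow because $\mathcal H_{\rm low}\le2\mathcal H$ when $m\le\Delta^2n$. ∎

**Remark 2.** For fixed $\Delta\le\frac14$, the exponents in Theorems 1 and 2 match for all $T$ and all $m\le n/32$. Two gaps remain in the dependence on $\Delta$. For $\Delta<\delta\le c$, the lower bound on the budget loses a factor of at most $\log(1/\Delta)$. For $m>\Delta^2n$, we do not determine the optimal power of $\Delta$. We have made no attempt to optimize constants.

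**Remark 3.** If errors are fresh, storing the majority of $O(\Delta^{-2})$ repetitions gives a persistent judge with advantage at least $\frac14$. Theorem 2 then has exponent $c\min\{m,\Delta^2Tm/n\}$. Persistence therefore costs a factor of order $\Delta^{-2}$ in the range of Corollary 3.

## Appendix A. Proof of lower bounds

We plant two tiers of items at the top of the order and show that it is hard to tell which tier the output belongs to. The order is chosen so that, once one tier is known, every comparison reads at most one unknown bit. We move an item between the tiers in two steps, conditioning on a different tier in each.

We first record two standard facts. For $\alpha\ge2$, call laws $\mathbb P_0,\mathbb P_1$ with likelihood ratio $\Lambda=d\mathbb P_1/d\mathbb P_0$ *$(\alpha,I)$-close* if $\mathbb E_0\Lambda^\alpha$ and $\mathbb E_1\Lambda^{-\alpha}$ are both at most $e^{\alpha^2I}$. By Jensen's inequality, closeness is preserved when part of the observation is discarded. Hölder's inequality gives $\mathbb P_1(A)\le e^{\alpha I}\mathbb P_0(A)^{1-1/\alpha}$. Hence
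$$\mathbb P_0(A)\ge\mathbb P_1(A)^{1+2/\alpha}e^{-2\alpha I},\tag{1}$$
and the same holds with the two laws exchanged.

Next, suppose a likelihood ratio $\rho$ satisfies $|\log\rho|\le5\Delta$, and $1\le|a|\le2/\Delta$. Taylor's theorem and $\mathbb E_0\rho=1$ give
$$\mathbb E_0\rho^a\le\exp\big(Ca^2\,\mathbb E_0(\rho-1)^2\big).\tag{2}$$

A *noisy copy* of a bit equals that bit with probability $\frac12+\Delta$. Put $\beta=\log\frac{1+2\Delta}{1-2\Delta}\le5\Delta$. The next lemma is related to the lower bound of Lee and Valiant [10] for estimating mixtures of coins. We need exponential moments, so we prove it directly.

**Lemma 1.** *Let $\theta\le\frac14$, and let $(b_x)$ be independent bits with $\mathbb P(b_x=1)/\mathbb P(b_x=0)\le2\theta$. A learner makes at most $T$ adaptive queries. An ordinary query to $x$ returns a fresh noisy copy of $b_x$. Each $x$ also has one special answer, which may be queried once. It is a noisy copy of $0$ under $\mathbb P_0$ and of $b_x$ under $\mathbb P_1$. For $2\le\alpha\le1/\Delta$, the two laws of the transcript are $(\alpha,\,C\Delta^2T\theta(\theta+\Delta^2))$-close.*

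*Proof.* **Step 1: Enlarge the transcript.** Let $S_x$ be the number of ones minus the number of zeros among the ordinary answers for $x$, and let $B=\lceil1/\Delta\rceil$. When $|S_x|$ first reaches $B$, freeze $S_x$ and *expose* $x$. This means appending $b_x$ to the transcript, together with the special answer for $x$ if it has not been queried. The learner ignores these additions. Let $V$ be the number of exposures.

Under either law the bits are independent given the enlarged transcript, because its likelihood factorizes over $x$. Up to its exposure, a bit has posterior odds at most $2\theta e^{\beta(B+1)}\le C\theta$. Its posterior odds under the two laws are equal before its special query, and differ by a factor $e^{\pm\beta}$ afterwards.

**Step 2: Bound each increment.** Let $\rho$ be the conditional likelihood ratio of one step.

- For a query to an unexposed bit, the probability of a one lies in $\frac12-\Delta+[0,C\Delta\theta]$ under both laws. So $\mathbb E_0(\rho-1)^2\le C\Delta^2\theta^2$.
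- At an exposure, the outcomes with $b_x=1$ have probability at most $C\theta$ and satisfy $|\rho-1|\le C\Delta$. The other outcomes satisfy $|\rho-1|\le C\Delta\theta$. So $\mathbb E_0(\rho-1)^2\le C\Delta^2\theta$.
- For a query to an exposed bit, $\rho=1$.

In every case $|\log\rho|\le\beta$. Fix $a\in\{\alpha,1-\alpha\}$. Applying (2) at each step with exponent $2a$ gives $\mathbb E_0[\Lambda^{2a}e^{-D}]\le1$, where $D=Ca^2\Delta^2(\theta^2T+\theta V)$. By Cauchy–Schwarz, $\mathbb E_0\Lambda^a\le(\mathbb E_0e^{D})^{1/2}$.

**Step 3: Count the exposures.** We have $V\le\Phi:=\sum_xS_x^2/B^2$. An ordinary query to an unexposed bit changes $\Phi$ by $(2S_x\xi+1)/B^2$, where $\xi\in\{-1,1\}$ has conditional mean at most $2\Delta$ in absolute value. This increment has conditional mean at most $6\Delta^2$ and lies in an interval of length at most $4\Delta$. Other steps leave $\Phi$ unchanged. By Hoeffding's lemma, for $\eta\ge0$,
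$$\mathbb E_0e^{\eta V}\le\exp\big((6\eta+2\eta^2)\Delta^2T\big).$$
Take $\eta=Ca^2\Delta^2\theta$, which is bounded by an absolute constant. Then $\mathbb E_0\Lambda^a\le\exp(Ca^2\Delta^2T\theta(\theta+\Delta^2))$. Since $\mathbb E_1\Lambda^{-\alpha}=\mathbb E_0\Lambda^{1-\alpha}$, the lemma follows. ∎

*Proof of Theorem 1.* **Step 1: The prior.** Let $p$ be the failure probability under a uniformly random order. If the algorithm first relabels the items at random, it fails with probability $p$ on every order, so we may use any prior. We may also assume that it never repeats a pair and that $p\le\frac14$.

Identify the items with $1,\dots,n$ and let $\theta=8m/n$. Independently give each item type 1, 2 or 3 with probabilities $\theta,\theta,1-2\theta$. From best to worst, list type 1 by increasing index, then type 2 by increasing index, then type 3 by *decreasing* index.

By a Chernoff bound, the probability that at most $m$ items have type 1 is at most $e^{-3m}$. Consequently, with probability at least $1-p-e^{-3m}\ge\frac12$, the output and at least $m$ other items have type 1.

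**Step 2: Move one item.** Let $z_1,\dots,z_M$ be the items in the order in which the algorithm first names them, including its output. Pad this sequence to length $M=\min\{n,2T+1\}$. Let $\mathbb P_i^j$ be the experiment in which types are drawn as above, but the type of $z_i$ is overwritten by $j$ when it is first named. We also allow $j=\frac32$, which places $z_i$ between types 1 and 2.

An item's type has no effect before the item is named. So for $j\in\{1,2\}$ and any event $A$ determined by the run and the other types,
$$\mathbb P(A,\ z_i\text{ has type }j)=\theta\,\mathbb P_i^j(A).$$

Put $I_1=\Delta^2m$, $I_2=\Delta^2T\frac mn(\frac mn+\Delta^2)$ and $\ell=\log(1/\Delta)$. For $I\in\{I_1,I_2\}$, take $\alpha=2+\min\{\ell,\sqrt{\ell/I}\}$, which is at most $1/\Delta$. Suppose events $A_i$ satisfy
$$\theta\sum_i\mathbb P_i^1(A_i)\ge\tfrac12,\qquad \mathbb P_i^2(A_i)\ge\mathbb P_i^1(A_i)^{1+6/\alpha}e^{-C\alpha I}.\tag{3}$$
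Then Jensen's inequality gives
$$\theta\sum_i\mathbb P_i^2(A_i)\ge\tfrac12(2\theta M)^{-6/\alpha}e^{-C\alpha I}\ge G(I):=c\,e^{-CI-C\sqrt{I\ell}}.\tag{4}$$
The last step uses $2\theta M\le48I/\Delta^4$, $\ \ell/\alpha\le1+\sqrt{I\ell}$ and $\alpha I\le2I+\sqrt{I\ell}$.

**Step 3: The bound with $I_1$.** Let $A_i$ be the event that the output is $z_i$ and at least $m$ other items have type 1. Step 1 gives the first part of (3).

Add all the originally drawn types to the transcript. The experiments $\mathbb P_i^1$ and $\mathbb P_i^2$ differ only on pairs $\{z_i,x\}$ with $x$ of type 1 or 2, and each such pair is asked at most once. There are at most $Z\sim\mathrm{Bin}(n,2\theta)$ of them. By (2), the two moments in the definition of closeness are at most $\mathbb Ee^{C\alpha^2\Delta^2Z}\le e^{C\alpha^2\Delta^2m}$. Now (1) gives the second part of (3), and (4) yields $p\ge G(I_1)$.

**Step 4: The bound with $I_2$.** Now let $A_i$ be the event that the output is $z_i$. The first part of (3) holds as before.

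To compare $\mathbb P_i^1$ with $\mathbb P_i^{3/2}$, condition on the set of items originally drawn as type 2. For every other item, let $b_x$ indicate type 1. These bits are independent with odds $\theta/(1-2\theta)\le2\theta$.

For two such items $x<y$, neither equal to $z_i$, the item $x$ is better exactly when $b_x=1$. This is why type 3 is listed in reverse. Likewise, $x$ is better than an item of type 2 exactly when $b_x=1$. If $x<z_i$, then in both experiments $x$ is better than $z_i$ exactly when $b_x=1$. If $x>z_i$, the same is true under $\mathbb P_i^{3/2}$, whereas $x$ is never better than $z_i$ under $\mathbb P_i^1$. These last pairs are the special queries of Lemma 1, and there is at most one for each bit. All remaining comparisons have a known law that is the same in both experiments. Hence the two transcripts are $(\alpha,CI_2)$-close.

To compare $\mathbb P_i^{3/2}$ with $\mathbb P_i^2$, condition instead on the items originally drawn as type 1, and let $b_x$ indicate type 2 for the others. Comparisons involving type 1 now have a known law. A comparison of two other items $x<y$, neither equal to $z_i$, again reads $b_x$. Under $\mathbb P_i^{3/2}$, no such $x$ is better than $z_i$. Under $\mathbb P_i^2$, it is better exactly when $x<z_i$ and $b_x=1$. So Lemma 1 applies with special queries $\{z_i,x\}$ for $x<z_i$.

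Using (1) twice, with $(1+2/\alpha)^2\le1+6/\alpha$, proves (3). By (4), the output has type 2 with probability at least $G(I_2)$. Therefore $p\ge G(I_2)-e^{-3m}$.

**Step 5: Combine the bounds.** If $I_1\le I_2$, Step 3 suffices. Otherwise $\sqrt{I_2\ell}\le\sqrt m$. There are then absolute constants $c_0,m_0$ such that $G(I_2)\ge2e^{-3m}$ whenever $I_2\le c_0m$ and $m\ge m_0$, and in that case Step 4 suffices. If $I_2>c_0m$, then $I_1\le I_2/c_0$ and Step 3 suffices. Finally, if $m<m_0$, then $G(I_1)$ is bounded below by an absolute constant. ∎

## Appendix B. Proofs of Upper Bounds

For the analysis, draw $n$ independent uniform variables on $[0,1]$, sort them, and give each item $x$ the value $r_x$ corresponding to its rank. Smaller values are better. Within any one epoch, the values of the sampled items are then independent and uniform. Fix an epoch $J$ and put $w_h=9^{h-J}$.

Suppose $x$ is scored against $W$, and the answers on the pairs $\{x,y\}$, $y\in W$, have not been conditioned on. The score has conditional mean $2\gamma(1-2f)$, where $f$ is the fraction of $W$ that is better than $x$. Call the score *wild* if it differs from this mean by more than $\Delta/100$.

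By Maclaurin's inequality, the moment generating function of the score is at most that of an average of independent answers from witnesses drawn with replacement. Hoeffding's bound therefore applies. With $jd$ witnesses, for an integer $j\ge1$,
$$\mathbb P(\text{wild}\mid\text{past})\le2e^{-15j}\le10^{-6j}.\tag{5}$$

We also use the following Chernoff bound. If the conditional means of a sequence of indicators always sum to at most $t/6$, then the indicators sum to at least $t$ with probability at most $2^{-t}$.

### B.1 Proof for the shortlists

Call $L_h$ *accurate* if at least $\frac34$ of its items have value at most $w_h$, and at most $\frac14$ have value at most $w_{h-1}$.

**Lemma 2.** *Shortlists makes at most $3dN_J$ comparisons. If $h_0$ is large enough, each $L_h$ is accurate with probability at least $1-e^{-cN_h}$. Moreover, $L_h$ is computed using only pairs inside blocks of depth $h$.*

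*Proof.* The cost is at most $dN_J\sum_{j\ge1}(1+j)9^{1-j}\le3dN_J$, and the last claim is immediate. When an item is scored, none of its pairs with the witness list has been used. Indeed, deeper blocks use only their own pairs, and the three children are scored cyclically. Thus (5) applies.

**Step 1: Define the events.** Let $\varepsilon=10^{-3}$ and $s_h=d\,3^h$. In a block at depth $h$, the expected number of values at most $tw_h$ is $ts_h$. Consider three events for this block.

1. For each $t\in\{\frac{0.8}9,\frac{0.95}9,\frac19,0.8\}$, the number of values at most $tw_h$ is within $\varepsilon s_h$ of $ts_h$.
2. When the block is processed, at most an $\varepsilon$ fraction of each child's list receives a wild score.
3. Its items of value at most $0.8w_h$ receive at most $\varepsilon s_h$ wild scores in total, at this block and its descendants.

The last two events are vacuous at depth $J$. By Chernoff bounds, all three hold except with probability $Ce^{-cs_h}$. For the third, condition on values satisfying the first. There are then at most $s_h$ relevant items, and by (5) each has wild probabilities summing to at most $3\cdot10^{-6}$ over all depths.

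Call a block *good* if the three events hold for it and all its descendants. For $h_0$ large enough, a block at depth $h$ fails to be good with probability at most $\sum_{g\ge h}3^{g-h}Ce^{-cs_g}\le e^{-cs_h}$.

**Step 2: Good blocks keep their best items.** We prove two claims for a good block at depth $h$, by induction from the leaves.

- **(a)** When the block is processed, it keeps every scored item of value at most $0.8w_h$ whose score is not wild.
- **(b)** Its list misses at most $\varepsilon s_h$ of its items of value at most $0.8w_h$.

Both are trivial for a leaf. For an internal block, apply event 1 and claim (b) to each child. They show that at least a fraction $\frac{0.15}9-3\varepsilon>0.01$ of the child's list has values in $(0.8w_h,0.95w_h]$. So the mean score of an item of value at most $0.8w_h$ exceeds that of an item of value above $0.95w_h$ in the same list by more than $0.04\Delta$. If neither score is wild, the first item scores strictly higher.

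In each child's list, the number of items that are wild or have value at most $0.95w_h$ is at most $(\frac{0.95}9+2\varepsilon)s_{h+1}<s_{h+1}/9$. This proves (a).

Since $w_g\ge w_h$ for $g\ge h$, claim (a) for the block and its descendants shows that an item of value at most $0.8w_h$ can be lost only through a wild score. Event 3 then gives (b).

**Step 3: Combine the blocks.** The $3^h$ blocks at depth $h$ are independent. More than one percent of them fail to be good with probability at most $2^{3^h}e^{-cs_h3^h/100}\le e^{-cN_h}$, again for large $h_0$. Otherwise, the fraction of $L_h$ with value at most $w_h$ is at least $0.99(0.8-2\varepsilon)>\frac34$. The fraction with value at most $w_{h-1}$ is at most $\frac19+\varepsilon+0.01<\frac14$. ∎

### B.2 Proof for the champions

Let $e(P)$ be the number of spent pairs inside $P$, and let $q_P(x)$ be the fraction of $P$ that is better than $x$. Put
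$$b_h=\tfrac12d^2\,27^h=\tfrac12\,3^{-h}N_h^2.$$

**Lemma 3.** *Fix the order. Suppose $|P|=N_h$, $e(P)\le b_h$, and the answers on unspent pairs are independent with advantage $\gamma$. There are absolute constants $K,\lambda>0$ such that, with probability at least $1-2e^{-\lambda9^h}$, $\mathrm{Champion}(P,h)$ makes at most $KdN_h$ comparisons and returns an item $v$ with $q_P(v)<\frac34$.*

*Proof.* **Step 1: Enough pairs remain.** We show by induction that a call makes at most $b_h$ comparisons and that its recursive calls satisfy the hypothesis. This is trivial for $h<h_0$.

For $h\ge h_0$, an attempt makes at most $2dN_h$ comparisons outside its recursive call. As long as the recursive calls satisfy the hypothesis, the total cost is at most $R(2dN_h+b_{h-3})\le b_h$, since $h\ge10$. So $e(P)\le2b_h$ throughout. The number of items that are not light is then at most $400b_h/N_h\le N_h/100$, and $Q$ is well defined.

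Deleting a vertex of maximum degree from a graph on $s$ vertices multiplies the number of edges by at most $1-2/s\le(1-1/s)^2$. Therefore
$$e(P')\le2b_h\,(3/9^3)^2\le b_{h-3},$$
so the next recursive call also satisfies the hypothesis.

**Step 2: One attempt.** Let $\varepsilon_h=e^{-9^h}$. By (5), line 1 produces more than $N_{h-3}/4$ wild scores with probability at most $\varepsilon_h$. Suppose it does not.

When an item is scored it has at least $0.98N_h$ partners. Its fraction $f$ is thus below $0.36$ if $q_P<0.35$, and above $0.39$ if $q_P>0.4$. At least $(0.35-0.01-\frac1{2916})N_h>N_h/3$ items have $q_P<0.35$, remain light, and are not wild. They all outscore every item with $q_P>0.4$ that is not wild.

It follows that at most a quarter of $P'$ has $q_P>0.4$. If $q_{P'}(v)<\frac34$, more than a quarter of $P'$ is no better than $v$, and so $q_P(v)\le0.4$.

In line 5, the item $v$ lies in at most $N_h/100+N_{h-3}\le0.02N_h$ spent pairs inside $P$. The sum of its answers has mean at least $0.34\Delta N_h$ if $q_P(v)\le0.4$, and at most $-0.34\Delta N_h$ if $q_P(v)\ge\frac34$. Say that the test *errs* if it rejects in the first case or accepts in the second. By Hoeffding's inequality, it errs with conditional probability at most $e^{-\Delta^2N_h/20}\le\varepsilon_h$.

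**Step 3: Control cost and failure together.** Let $Z$ be the number of comparisons divided by $2d^2$. An attempt contributes at most $9^h$ to $Z$ outside its recursive call. Set $\lambda=9^{-h_0}/(4R)$ and $\mu=\lambda9^h$. Taking suprema over all inputs that satisfy the hypothesis, define
$$M_h=\sup\mathbb E\,e^{\lambda Z},\qquad F_h=\sup\mathbb E\big[e^{\lambda Z}\mathbf 1\{q_P(v)\ge\tfrac34\}\big].$$
We claim that
$$M_h\le2^he^{2\mu},\qquad F_h\le\tfrac13e^{-R\mu}.\tag{6}$$

For $h<h_0$ we have $Z=0$, $F_h\le\frac14$ and $R\mu\le\frac14$, so (6) holds. For $h\ge h_0$, induction gives $M_{h-3}\le2^{h-3}e^\mu$ and $F_{h-3}\le\frac13e^{-2\mu}$. Since $(R+2)\mu\le9^h/2$, we also have
$$\varepsilon_hM_{h-3}\le\tfrac1{100}e^{-(R+1)\mu}.$$

Give an attempt of normalized cost $Z'$ the weight $e^{\lambda Z'}$, and condition on everything before it. Its expected weight is at most $e^\mu M_{h-3}$.

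By Step 2, a rejection requires too many wild scores, a failed recursive call, or an error of the test. The expected weight on rejection is therefore at most
$$a:=e^\mu(2\varepsilon_hM_{h-3}+F_{h-3})\le\tfrac12e^{-\mu}.$$
The expected weight on accepting an item with $q_P\ge\frac34$ is at most $e^\mu\varepsilon_hM_{h-3}$.

Summing over the number of rejections before the last attempt gives
$$M_h\le2e^\mu M_{h-3},\qquad F_h\le2e^\mu\varepsilon_hM_{h-3}+a^R\le\big(\tfrac1{50}+2^{-R}\big)e^{-R\mu}.$$
This proves (6).

**Step 4: Truncate.** Take $K=6+2/\lambda$. By Markov's inequality, the call exceeds $KdN_h$ comparisons with probability at most $M_he^{-K\mu/2}\le e^{-\mu}$. It returns an item with $q_P\ge\frac34$ with probability at most $F_h\le e^{-\mu}$. ∎

### B.3 Proof of Theorem 2

**Step 1: A good event at each scale.** Let $E_h$ be the event that all of the following hold:

- The lists $L_h$ and $L'_h$ are accurate.
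- The champion $v_h$ has value at most $w_h$.
- For every $h_0\le g<h$, the sum $\sum_{y\in L'_h}Y_{v_gy}$ is positive if $r_{v_g}\le w_{h-1}$ and negative if $r_{v_g}>w_h$.

Condition on the values and on the construction of $L_h$. The answers on pairs from different blocks of depth $h$ are still independent with advantage $\gamma$. At most $3^h(d\,3^h)^2/2=b_h$ pairs of $L_h$ are initially spent, so Lemma 3 applies. Other parts of the algorithm may ask the same pairs. This does not matter, since the call depends only on its own input, coins and answers. If $L_h$ is accurate, then $q_{L_h}(v_h)<\frac34$ implies $r_{v_h}\le w_h$.

The lists and champions use no pair between $X$ and $X'$. Given that $L'_h$ is accurate, Hoeffding's inequality shows that each sum in the third condition has the wrong sign with probability at most $e^{-\Delta^2N_h/2}$. A union bound yields $\mathbb P(E_h^c)\le(h+4)e^{-c9^h}$.

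**Step 2: One epoch.** Suppose $E_h$ holds for all $g\le h\le J$. After line 4 has processed scale $g$, the item $v$ either equals $v_g$ or has just passed the test against $L'_g$. In both cases $r_v\le w_g$. It then passes every later test, because $w_g\le w_{h-1}$ for $h>g$.

The epoch's recommendation therefore satisfies $\mathbb P(r_v>w_g)\le Ce^{-c9^g}$. Rounding $u$ down to the nearest $w_g$ gives
$$\mathbb P(r_v>u)\le C\exp(-c\,u\,9^J)\qquad\text{for all }u\in(0,1].\tag{7}$$
For $u<w_{h_0}$, this holds trivially after enlarging $C$.

**Step 3: All epochs.** Epoch $J$ makes at most $CdN_J=Cd^2\,9^J$ comparisons. The whole algorithm thus makes at most $Cdn$.

We may assume that $m\le n$ and that $\mathcal H$ exceeds a large constant, since otherwise the theorem is trivial for small $c$. Then some epoch is complete by time $T$, and the last such epoch $J_T$ satisfies
$$9^{J_T}\ge c\min\{T/d^2,\ n/d\},\qquad\text{so}\qquad \tfrac mn\,9^{J_T}\ge c\mathcal H.$$

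Take $u=m/(2n)$. Except with probability $e^{-m/6}$, at most $m$ of the $n$ items have value at most $u$, and then all of these have rank at most $m$. By (7),
$$\mathbb P(\tau_m>T)\le e^{-m/6}+\sum_{J\ge J_T}C\exp(-c\,u\,9^J)\le Ce^{-c\mathcal H}.$$
Since probabilities are at most one, decreasing $c$ replaces the leading constant by $2$. ∎
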